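\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{Why Not Always Skip? The Optimal Deterministic Competitive Ratio for Age of Information on a Bufferless Link with Equal-Size Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a bufferless source whose status updates each occupy a link for $d\geq 2$ time slots. An update that finds the link busy is either skipped or switched to. Under Bernoulli arrivals, the average Age of Information (AoI) is known to be minimized by a multiple-threshold switching policy. We ask what switching is worth when nothing is assumed about the arrivals. We prove that the myopic policy, which never interrupts a transmission, has the smallest competitive ratio among all deterministic online policies, and we determine this ratio $c_d$ for every $d$. It equals $43/39$ for $d=2$ and approaches $(31+\sqrt{201})/38\approx1.189$ from below as $d$ grows. The same constant is the largest factor, over all arrival processes, by which any policy can improve on the myopic one. We then show that switching at random does better. Against arrivals fixed in advance, an explicit policy has ratio at most $(20d-7)/(17d-4)<c_d$. Finally, every randomized policy has ratio at least $47/41-o(1)$ as $d\to\infty$.
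\end{abstract}

\section{Introduction}
Monitoring and control systems act on the latest measurement they have received, and a slow link can leave that measurement out of date. The Age of Information (AoI) quantifies this effect as the time elapsed since the freshest delivered update was generated~\cite{KYG}. When a transmission lasts several time slots, a new update may appear before the old one is through. A source without a buffer must then give up one of the two.

Wang, Feng and Yang~\cite{WFY} studied this choice for updates of equal size and Bernoulli arrivals. Within a broad class of online policies, they showed that the optimal one switches according to a sequence of thresholds. In the extended version~\cite{WFY2}, they observed that it barely outperforms the myopic policy, which always skips, and they left a theoretical bound on the gap as future work.

Much of the related work also assumes a known arrival law. Bufferless systems that always block or always preempt are analyzed in~\cite{NYS,SU}, and the choice between the two actions is studied in~\cite{KA}. For Poisson arrivals and general service times, reference~\cite{Akar} tunes probabilistic and threshold preemption, and reference~\cite{LIU} derives optimality equations over all causal policies.

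Guarantees for arbitrary arrivals are available when updates can be stored. Non-preemptive Last Generated First Served is within an additive constant of optimal for New-Better-than-Used service times~\cite{BSS}. The closest work is that of Saurav and Vaze~\cite{SV}, who give a 4-competitive policy for arbitrary arrival times and sizes, without a matching lower bound. Their model allows storage and unequal sizes, so their ratio is not directly comparable with ours. Without storage, the feasible schedules are those of online scheduling of equal-length intervals~\cite{Woe,FPZ}. There the objective is the total weight of the completed intervals, whereas the AoI depends on the gaps between them.

In this paper, we keep the link model of~\cite{WFY} and remove the Bernoulli assumption. We ask how much the myopic policy can lose, and whether a source that does not know the arrival law can lose less by switching. The difficulty is that a switch lengthens the current inter-update delay in order to shorten the next one, whose length is not yet known. We describe any competing schedule by its lag behind the myopic one, which turns the comparison into an inequality about walks on $\{0,\ldots,d-1\}$. This gives the exact competitive ratio of the myopic policy. A burst construction then shows that no deterministic policy has a smaller ratio. In contrast, a randomized switching policy has a strictly smaller ratio for every $d$, provided that the arrivals do not depend on its random choices. We do not determine the optimal randomized ratio, but we place it between $47/41$ and $20/17$ in the limit of large $d$.

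\section{System Model and Problem Formulation}\label{sec:model}
Time slots are labeled $t=0,1,2,\ldots$, and slot $t$ is the interval $[t,t+1)$. At most one update arrives at the beginning of each slot. An update arriving in slot $t$ is delivered at time $t+d$ if it holds the link in all of the slots $t,\ldots,t+d-1$. Otherwise it is lost. On each arrival the source may {\it switch} to the new update, dropping any unfinished one, or {\it skip} it. To fix the initial state, we assume that an update arrives in slot $0$ and is delivered, and that nothing else arrives before slot $d$. The remaining arrivals are arbitrary. Throughout, $d\geq2$ and
\[
\ell:=d-1,\qquad \rho:=\ell/d\in[1/2,1).
\]

A {\it schedule} $\sigma$ is a finite or infinite sequence of arrival slots $0=o_0<o_1<\cdots$ whose gaps $o_i-o_{i-1}$ are at least $d$. Schedules are exactly the sets of updates that can be delivered. After each delivery the AoI grows from $d$ at unit rate. Thus, twice the area under the AoI curve over $[d,T+d]$ is
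\[
J_\sigma(T)=\sum_{i=1}^{m}f(o_i-o_{i-1})+f(T-o_m),
\]
where $T\geq0$ is an integer, $o_m$ is the last element of $\sigma$ not exceeding $T$, and $f(x):=x^2+2dx$. We will repeatedly use
\begin{align}
f(x+y)&=f(x)+f(y)+2xy,\label{eq:super}\\
f(d+z+\delta)&=f(d+z)+4d\delta+\delta(2z+\delta).\label{eq:shift}
\end{align}
By (\ref{eq:super}), splitting a gap never increases the cost.

An {\it online} policy $\pi$ decides in each slot from the arrivals seen so far and, if it is randomized, from its own random choices. Let $J_\pi(T)$ be the cost of the schedule it delivers.

\begin{Definition}[Competitive Ratio]
An online policy $\pi$ is $c$-competitive if there is a constant $B$ such that
\[
\Eb[J_\pi(T)]\leq c\,J_\sigma(T)+B
\]
for every arrival sequence, every schedule $\sigma$ and every $T$. Its competitive ratio is the infimum of such $c$.
\end{Definition}

The expectation is over the choices of $\pi$, with the arrival sequence fixed in advance. This is the oblivious adversary of competitive analysis~\cite{BE}. Our objective is to minimize the competitive ratio.

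\section{The Optimal Deterministic Policy}\label{sec:det}
The {\it myopic} policy starts every update that finds the link idle and skips all others. To see how it can lose, let updates arrive in all of the slots $t,\ldots,t+kd+\ell$, and let the next one arrive $L\geq d$ slots after the last. The myopic policy has $k$ gaps of length $d$, followed by one of length $L+\ell$. A better schedule spreads the extra $\ell$ slots over the $k$ short gaps. For $k=1,2$, those gaps then cost
\[
C_1:=f(d+\ell),\quad C_2:=f(d+\lfloor \ell/2\rfloor)+f(d+\lceil \ell/2\rceil).
\]
This suggests the constant
\begin{equation}\label{eq:cd}
c_d:=\max_{k\in\{1,2\}}\ \max_{L\in\{d,d+1,\ldots\}}\frac{kf(d)+f(L+\ell)}{C_k+f(L)}.
\end{equation}
Let $Q_1:=\ell^2$ and $Q_2:=\lceil\ell^2/2\rceil$, so that $C_k=kf(d)+4d\ell+Q_k$. With $L=d+u$, the fraction in (\ref{eq:cd}) exceeds one by
\begin{equation}\label{eq:excess}
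\frac{2\ell u+\ell^2-Q_k}{u^2+4du+3(k+1)d^2+4d\ell+Q_k}.
\end{equation}
This is positive for $u>0$ and vanishes as $u\to\infty$, so the maximum is attained.

\begin{Lemma}\label{lem:const}
Let $c_\infty:=(31+\sqrt{201})/38$. Then $c_d<c_\infty$ for all $d$, and $c_d\to c_\infty$ as $d\to\infty$. Besides,
\begin{equation}\label{eq:betad}
\beta_d:=1-\frac1{c_d}\geq\frac{6\rho}{27+10\rho+\rho^2}.
\end{equation}
\end{Lemma}
\begin{Proof}
Put $u=\ell v$. Since $d>\ell$ and $Q_k\geq\ell^2/k$, any positive value of (\ref{eq:excess}) is strictly less than
\[
\frac{2v+1-1/k}{v^2+4v+3k+7+1/k}.
\]
This is also the limit of (\ref{eq:excess}) as $d\to\infty$ with $u=\lfloor\ell v\rfloor$. Its maximum over $v\geq0$ is $1/(2+\sqrt{11})\approx0.1881$ for $k=1$, and $(\sqrt{201}-7)/38\approx0.1889$ for $k=2$. Finally, taking $k=1$ and $u=3d$ gives $c_d-1\geq6\rho/(27+4\rho+\rho^2)$, which is (\ref{eq:betad}).
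\end{Proof}

Next, we compare the myopic policy with an arbitrary schedule. Let $0=s_0<s_1<\cdots$ be the myopic schedule.

\begin{Definition}[Windows and Lags]
Window $n$ is the set of slots $\{s_n,\ldots,s_n+\ell\}$. An arrival in slot $t$ of window $n$ has lag $t-s_n$. The largest lag of an arrival in window $n$ is denoted by $a_n$.
\end{Definition}

Every arrival lies in exactly one window. Fix $T$, and let $N$ be the last index with $s_N\leq T$. Define $X_n:=s_n-s_{n-1}$ for $1\leq n\leq N$, and $X_{N+1}:=\max\{T-s_N,2d\}$. Let
\[
z_n:=X_n-d\geq0,\qquad M:=\sum_{n=1}^{N+1}f(X_n).
\]
The myopic cost at horizon $T$ is at most $M$. For a parameter $\beta\in(0,1)$, define
\[
w(z,\delta):=-\delta(2z+\delta)-\beta f(d+z).
\]

\begin{Lemma}\label{lem:lag}
For every schedule $\sigma$, there are integers $\varphi_0,\ldots,\varphi_{N+1}$, with $\varphi_0=\varphi_{N+1}=0$ and $0\leq\varphi_n\leq a_n$ for $n\leq N$, whose increments $\delta_n:=\varphi_n-\varphi_{n-1}$ satisfy
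\[
(1-\beta)M-J_\sigma(T)\leq8d^2+\sum_{n=1}^{N+1}w(z_n,\delta_n).
\]
\end{Lemma}
\begin{Proof}
Discard the elements of $\sigma$ after $T$. Each of the windows $0,\ldots,N$ contains at most one remaining element. If window $n$ contains none, insert $s_n$. The enlarged sequence need not be a schedule, but by (\ref{eq:super}) its cost is at most $J_\sigma(T)$. Let $\varphi_n$ be the lag of its element in window $n$.

For $n\leq N$, its $n$th gap is $X_n+\delta_n$. The final gap up to $T$ is $X_{N+1}+\delta_{N+1}$ if $T-s_N\geq2d$. Otherwise, $f(X_{N+1}+\delta_{N+1})\leq f(2d)=8d^2$. In both cases,
\[
J_\sigma(T)+8d^2\geq\sum_{n=1}^{N+1}f(X_n+\delta_n).
\]
By (\ref{eq:shift}) and $\sum_n\delta_n=0$, the right hand side equals $M+\sum_n\delta_n(2z_n+\delta_n)$. Rearranging gives the claim.
\end{Proof}

Thus a schedule pays when its lag rises, and can gain only when its lag falls. In the rest of this section we set
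\[
\beta:=\beta_d,\quad b:=\beta f(d),\quad K:=\min\{2b+Q_1,\,3b+Q_2\}.
\]
By (\ref{eq:betad}), $b=3\beta d^2\geq9d\ell/19$. Hence
\begin{equation}\label{eq:b}
3b\geq\ell^2,\qquad K\geq\ell^2.
\end{equation}

\begin{Lemma}\label{lem:step}
For integers $z\geq0$ and $0\leq y\leq\ell$,
\[
w(z,y)\leq-b-y^2,\qquad w(z,-y)\leq-b+Ky/\ell.
\]
\end{Lemma}
\begin{Proof}
The first bound follows from $z\geq0$. For the second, if $z<y$, then $w(z,-y)\leq y(2z-y)-b\leq y^2-b$, and (\ref{eq:b}) applies.

Otherwise, let $u:=z-y\geq0$ and consider
\[
\psi(x):=w(u+x,-x)=x(2u+x)-\beta f(d+u+x).
\]
This function is convex because $\beta<1$, and $\psi(0)\leq-b$. Definition (\ref{eq:cd}) with $L=d+u$ gives, for $k=1,2$,
\[
2\ell u+\ell^2-Q_k\leq\beta\,[kf(d)+f(d+u+\ell)].
\]
That is, $\psi(\ell)\leq kb+Q_k$, and so $\psi(\ell)\leq K-b$. Convexity on $[0,\ell]$ now gives $\psi(y)\leq-b+Ky/\ell$.
\end{Proof}

The next lemma shows that no other way of building up lag is profitable. It is the reason why only $k=1,2$ appear in (\ref{eq:cd}).

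\begin{Lemma}\label{lem:run}
If $y_1,\ldots,y_m$ are positive integers with sum $r\leq\ell$, then
\[
Kr/\ell\leq(m+1)b+\sum_{i=1}^my_i^2.
\]
\end{Lemma}
\begin{Proof}
We use (\ref{eq:b}) in each of four cases.

If $m\geq4$, then $Kr/\ell\leq2b+\ell^2\leq5b$.

If $m=3$, then $Kr/\ell\leq2b+\ell r$ and $\sum y_i^2\geq r^2/3$. The claim follows from $\ell r-r^2/3\leq2\ell^2/3\leq2b$.

If $m=2$, then $\sum y_i^2\geq\lceil r^2/2\rceil$. Let
\[
\chi(j):=(3b+Q_2)j/\ell-3b-\lceil j^2/2\rceil.
\]
For integers $1\leq j\leq\ell$, we have $\chi(j)-\chi(j-1)\geq3b/\ell-j\geq0$. Therefore $\chi(r)\leq\chi(\ell)=0$, which gives the claim.

Finally, let $m=1$. From $K\leq2b+\ell^2$ we get
\[
Kr/\ell-2b-r^2\leq(\ell-r)(r-2b/\ell).
\]
This settles the claim unless $r\leq\ell-1$ and $b<r\ell/2$. In that case $r>2\ell/3$, and $K\leq3b+(\ell^2+1)/2$ gives
\begin{align*}
\frac{Kr}{\ell}-2b-r^2&\leq b\Big(\frac{3r}{\ell}-2\Big)+\frac{(\ell^2+1)r}{2\ell}-r^2\\
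&\leq\frac r2\Big(r-\ell+\frac1\ell\Big)\leq0,
\end{align*}
where the second step replaces $b$ by $r\ell/2$.
\end{Proof}

We now turn to the converse. As in lower bounds for interval scheduling~\cite{Woe}, we offer closely spaced arrivals and stop just as the policy completes a transmission. The key point here is that each slot of hesitation costs the policy at least $4d$ and the competing schedule at most $3d$, while $c_d<4/3$.

\begin{Lemma}\label{lem:adv}
For every deterministic online policy $\pi$, there are an arrival sequence, an infinite schedule $\sigma$ with bounded gaps, and a constant $B$ such that $J_\pi(T)\geq c_dJ_\sigma(T)-B$ for all $T$.
\end{Lemma}
\begin{Proof}
Let $(k,L)$ attain the maximum in (\ref{eq:cd}). The arrivals come in bursts, the first of which starts in slot $d$. During a burst, an update arrives in every slot until $\pi$ has delivered $k+1$ updates of that burst. If the last of these arrived in slot $s$, the burst ends with slot $s+\ell$, and the next burst starts in slot $s+\ell+L$. Since $\pi$ is deterministic and online, this rule defines a fixed arrival sequence.

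Consider a finite burst that starts in slot $t$. The first update that $\pi$ delivers from it arrives in slot $t+x_0$, and the next $k$ follow at gaps $d+x_1,\ldots,d+x_k$, where all $x_j\geq0$. Let $x:=\sum_{j=0}^kx_j$. The first and last slots of the burst are $W:=kd+\ell+x$ apart.

Write $W=md+r$ with $0\leq r\leq\ell$, so that $m\geq k$. Let $\sigma$ contain both ends of the burst and divide it into $m$ gaps. These have length $d$, except that $k$ of them share the $r$ extra slots as evenly as possible. Note that
\[
f(d+y)=3d(d+y)+y(d+y).
\]
The terms $y(d+y)$ are largest when $r=\ell$, and they then sum to $C_k-3d(kd+\ell)$. Hence the $m$ gaps cost at most $C_k+3dx$. If a burst never ends, $\sigma$ takes its first arrival and every $d$th one thereafter.

Let $t_i$ be the first slot of burst $i$, and let $x^{(j)}$ be the value of $x$ in burst $j$. By (\ref{eq:shift}), lengthening a gap of length at least $d$ costs at least $4d$ per slot. We apply this to $x_1,\ldots,x_k$, and to $x_0$, which lengthens the gap leading into the burst. Then
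\begin{align*}
J_\pi(t_i)&\geq f(d)+\sum_{j<i}\big[kf(d)+f(L+\ell)+4dx^{(j)}\big],\\
J_\sigma(t_i)&\leq f(d)+\sum_{j<i}\big[C_k+f(L)+3dx^{(j)}\big].
\end{align*}
The choice of $(k,L)$ and $c_d<4/3$ give $J_\pi(t_i)\geq c_dJ_\sigma(t_i)-f(d)$.

For a general $T\geq d$, let $t_i$ be the last burst start not exceeding $T$. The schedule of $\pi$ has at most three elements in $[t_i,T]$, so $J_\pi(T)-J_\pi(t_i)\geq(T-t_i)^2/4$. The gaps of $\sigma$ are at most $L+d$, so $J_\sigma(T)-J_\sigma(t_i)\leq(L+3d)(T-t_i)$. Thus $J_\pi(T)-c_dJ_\sigma(T)$ is bounded below.
\end{Proof}

\begin{Theorem}\label{thm:det}
For every $d\geq2$, every arrival sequence, every schedule $\sigma$ and every $T$,
\[
J_{\rm myopic}(T)\leq c_d\,J_\sigma(T)+10d^2.
\]
No deterministic online policy is $c$-competitive for any $c<c_d$.
\end{Theorem}
\begin{Proof}
Take the lags of Lemma~\ref{lem:lag}. Call $n$ a rise if $\delta_n>0$ and a fall otherwise, and group the rises into maximal runs of consecutive indices. A run has total height $r\leq\ell$. It ends at a positive lag, and $\varphi_{N+1}=0$, so it is immediately followed by a fall. Thus there are at least as many falls as runs. Besides, the sum of $-\delta_n$ over all falls equals the sum of $r$ over all runs. With $m$ denoting the length of a run, Lemmas~\ref{lem:step} and~\ref{lem:run} give
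\[
\sum_nw(z_n,\delta_n)\leq\sum_{\rm runs}\Big[\frac{Kr}{\ell}-(m+1)b-\sum_{n\in{\rm run}}\delta_n^2\Big]\leq0.
\]
By Lemma~\ref{lem:lag}, $M\leq c_d(J_\sigma(T)+8d^2)$, and $8c_d<10$. The converse follows from Lemma~\ref{lem:adv}, since $J_\sigma(T)\geq2dT$.
\end{Proof}

For random arrivals, the objective of~\cite{WFY} is the expected average AoI, $\limsup_{T\to\infty}\Eb[J_\pi(T)]/(2T)$.

\begin{Corollary}\label{cor:gap}
For every random arrival process, the expected average AoI of the myopic policy is at most $c_d$ times that of any other policy, even one that knows all future arrivals. For a periodic arrival sequence, an online policy designed for that sequence attains the factor $c_d$.
\end{Corollary}
\begin{Proof}
For the bound, take expectations in Theorem~\ref{thm:det}. For equality, apply Lemma~\ref{lem:adv} to the myopic policy. Then $x=0$ in every burst, so the arrivals and $\sigma$ are periodic from slot $d$ on. Their costs per period are the numerator and denominator of (\ref{eq:cd}), and a source that knows the sequence can follow $\sigma$.
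\end{Proof}

\textbf{Remark:} Corollary~\ref{cor:gap} bounds the gap considered in~\cite{WFY2} for every arrival rate. It is the best bound valid for all arrival laws. We do not claim that it is tight for Bernoulli arrivals, where the gaps reported in~\cite{WFY2} are very small.

\section{Randomization based Scheduling}\label{sec:rand}
\subsection{A randomized switching policy}
The myopic policy loses when it skips an arrival of large lag, after a short gap and before a long one. The source can recognize the short gap, so it can hedge against the long one by switching with a small probability.

Call window $n\geq1$ {\it short} if $s_n-s_{n-1}<d+\ell$. The windows depend only on the arrivals, and the source can track them causally whatever it transmits. To keep the hedges from interfering with each other, we treat odd and even windows separately. This device is borrowed from the interval scheduling algorithm of Fung, Poon and Zheng~\cite{FPZ}.

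\begin{Definition}[Parity Switching Policy]
Let $q:=2\ell/(17d-4)$. At the start, the parity switching (PS) policy draws ``odd'', ``even'' or ``none'' with probabilities $q$, $q$ and $1-2q$. A window is active if it is short and its index has the drawn parity. The source starts the first arrival of every window, dropping any unfinished update. It switches to all other arrivals in active windows, and skips all other arrivals in inactive windows.
\end{Definition}

Fix $T$ as before. Call an index $n\in\{1,\ldots,N\}$ short if its window is short, i.e., if $z_n<\ell$. Call all other indices in $\{0,\ldots,N+1\}$ long, and note that $z_{N+1}\geq d$. Let $g_n:=0$ for long $n$, and for short $n$ let
\[
g_n:=\begin{cases}2a_n(z_n+a_n-z_{n+1})&\text{if }z_{n+1}\geq a_n,\\2X_nX_{n+1}&\text{otherwise.}\end{cases}
\]

\begin{Lemma}\label{lem:ps}
$\Eb[J_{\rm PS}(T)]\leq M+q\sum_{n=1}^Ng_n+24d^2$.
\end{Lemma}
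\begin{Proof}
An inactive window $n$ delivers the arrival at $s_n$, and the neighbors of an active window are inactive. Let $n<N$ be active. If $z_{n+1}\geq a_n$, the arrival at $s_n+a_n$ is delivered, and the gaps $X_n,X_{n+1}$ become $X_n+a_n,X_{n+1}-a_n$. Otherwise that update is dropped at $s_{n+1}$, and the two gaps merge. In either case the cost changes by $g_n$. The changes add up because they involve disjoint pairs of gaps.

The same computation applies to an active window $N$ if $T\geq s_N+2d$. If $T<s_N+2d$ and window $N$ is active, the whole cost from $s_{N-1}$ to $T$ is at most $f(4d)=24d^2$. Finally, each short window is active with probability $q$.
\end{Proof}

\begin{Theorem}\label{thm:rand}
For every $d\geq2$, the PS policy is $\hat c_d$-competitive against arrival sequences fixed in advance, where
\[
\hat c_d:=\frac{20d-7}{17d-4}<c_d.
\]
\end{Theorem}
\begin{Proof}
In this proof we set
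\[
\beta:=1-\frac1{\hat c_d}=\frac{3\rho}{13+7\rho},\qquad\eta:=(1-\beta)q=\frac{2\beta}3.
\]
Since $27+10\rho+\rho^2<26+14\rho$ on $[1/2,1]$, (\ref{eq:betad}) gives $\beta<\beta_d$, i.e., $\hat c_d<c_d$. By Lemmas~\ref{lem:lag} and~\ref{lem:ps}, it remains to show that
\begin{equation}\label{eq:goal}
\sum_{n=1}^{N+1}\big[w(z_n,\delta_n)+\eta g_{n-1}\big]\leq0.
\end{equation}
From here on, we measure lengths in units of $d$ and costs in units of $d^2$. The lags then lie in $[0,\rho]$, an index $n\geq1$ is short exactly when $z_n<\rho$, and
\[
w(z,\delta)=-\delta(2z+\delta)-F(z),\quad F(z):=\beta(z^2+4z+3).
\]
Let $\mu:=(1+\rho)/2$, and define the potential
\[
P_n:=\begin{cases}\mu\varphi_n+\eta(2+4z_n)&\text{if $n$ is short,}\\2\mu\varphi_n&\text{if $n$ is long.}\end{cases}
\]
Since $P_0=P_{N+1}=0$, (\ref{eq:goal}) follows once we show, for each $n$,
\[
V:=w(z_n,\delta_n)+P_n+I\leq0,\quad I:=\eta g_{n-1}-P_{n-1}.
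\]
Write $z=z_n$, $\delta=\delta_n$ and $\varphi=\varphi_{n-1}$. If $n-1$ is long, then $I=-2\mu\varphi$. If $n-1$ is short, the definition of $g_{n-1}$ and $\varphi\leq a_{n-1}\leq\rho<1$ give
\[
g_{n-1}\leq\begin{cases}2+4z_{n-1}+2z&\text{if }z<\rho,\\4z_{n-1}-2\varphi(z-\rho)&\text{if }z\geq\rho,\end{cases}
\]
and therefore
\begin{equation}\label{eq:I}
I\leq\begin{cases}-\mu\varphi+2\eta z&\text{if }z<\rho,\\-\mu\varphi-2\eta-2\eta\varphi(z-\rho)&\text{if }z\geq\rho.\end{cases}
\end{equation}
We consider three ranges of $z$.

1) $z<\rho$. Here $n$ is short, and $I\leq-\mu\varphi+2\eta z$ whether $n-1$ is short or long. Using $\eta=2\beta/3$ and $0\leq z\leq\mu$, we have
\begin{align*}
V&\leq\delta(\mu-2z-\delta)-F(z)+\eta(2+6z)\\
&\leq(\mu/2-z)^2-\beta z^2-5\beta/3\leq\mu^2/4-5\beta/3.
\end{align*}
This is nonpositive if $(1+\rho)^2(13+7\rho)\leq80\rho$. That inequality holds at $\rho=1/2$ and $\rho=1$, and in between by convexity.

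In the remaining two ranges $n$ is long, so
\[
V=\delta(2\mu-2z-\delta)-F(z)+(2\mu\varphi+I).
\]
The last term is either zero or, by (\ref{eq:I}), at most $\varphi[\mu-2\eta(z-\rho)]-2\eta$. This bound is affine in $\varphi\in[0,\rho]$ and negative at $\varphi=0$. Hence
\begin{equation}\label{eq:V}
V\leq\delta(2\mu-2z-\delta)-F(z)+\max\{0,H(z)\},
\end{equation}
where $H(z):=\rho\mu-2\eta\rho(z-\rho)-2\eta$.

2) $z\geq\mu+\rho$. Over $\delta\geq-\rho$, the right hand side of (\ref{eq:V}) is largest at $\delta=-\rho$, where it equals
\[
U(z):=2\rho(z-\mu)-\rho^2-F(z)+\max\{0,H(z)\}.
\]
This is the larger of two concave quadratics in $z$. Their maxima over all real $z$ are
\[
\frac{(\rho-2\beta)^2}{\beta}-3\beta-\rho^2-2\rho\mu=\frac{\rho(7\rho^2-\rho-17)}{3(13+7\rho)}
\]
and
\begin{multline*}
\frac{(\rho-2\beta-\eta\rho)^2}{\beta}-3\beta-\rho^2-\rho\mu-2\eta(1-\rho^2)\\
=\frac{\rho(11\rho^2+2\rho-19)}{6(13+7\rho)}.
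\end{multline*}
Both are negative.

3) $\rho\leq z\leq\mu+\rho$. Maximizing (\ref{eq:V}) over all real $\delta$ gives
\[
V\leq(z-\mu)^2-F(z)+\max\{0,H(z)\}.
\]
The right hand side is convex in $z$, so it suffices to check the endpoints. At $z=\mu+\rho$ it equals $U(\mu+\rho)<0$. At $z=\rho$ it is nonpositive, because $(\mu-\rho)^2\leq1/16<3\beta\leq F(\rho)$ and
\begin{align*}
(\mu-\rho)^2+\rho\mu&=\frac{1+3\rho^2}4\leq\rho\\
&\leq\frac{\rho(13+12\rho+3\rho^2)}{13+7\rho}=F(\rho)+2\eta.
\end{align*}
Thus $V\leq0$ in all cases, which proves (\ref{eq:goal}).
\end{Proof}

\subsection{A lower bound for randomized policies}
For large $d$, randomization can remove only a limited part of the loss. Following Yao's method~\cite{Yao}, we construct one random arrival process on which every online policy does poorly, even if it knows the law of the process.

\begin{Theorem}\label{thm:lb}
For integers $1\leq m<d$, every randomized online policy has competitive ratio at least
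\[
\frac{47-15\,(3/4)^{m-1}}{41\,(1+m/d)^4}.
\]
With $m=\lfloor\sqrt d\rfloor$, this bound tends to $47/41$ as $d\to\infty$.
\end{Theorem}
\begin{Proof}
Let $\epsilon:=(3/4)^{m-1}$. The arrivals come in independent rounds. In each round, draw $G\in\{1,\ldots,m\}$ with $\Pb[G\geq j]=(3/4)^{j-1}$ for $1\leq j\leq m$, so that $\Eb[G]=4-3\epsilon$. The round lasts $(G+5)d$ slots. Counting from its first slot, it contains
\begin{itemize}
\item a {\it regular} arrival in slot $jd$, for $0\leq j\leq G$;
\item a {\it late} arrival in slot $(j+1)d-j$, for $1\leq j\leq G$.
\end{itemize}
Let $T$ be the total length of the first $n$ rounds.

Call slot $jd$ of a round {\it site} $j$, for $0\leq j\leq G+1$. We {\it align} a schedule by moving the $j$th late arrival, whenever the schedule uses it, to site $j+1$. This changes each gap by at most $m<d$, and each nonzero gap is at least $d$ both before and after. Since $f(\lambda x)\leq\lambda^2f(x)$ for $\lambda\geq1$, the true and aligned costs at horizon $T$ are within a factor $(1+m/d)^2$ of each other.

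A sequence that used all sites would cost $(G+1)f(d)+f(4d)=(3G+27)d^2$ per round. Let $\sigma$ use the regular arrivals $0,\ldots,G-1$ and the last late arrival. After alignment it omits only site $G$. Its aligned cost per round is therefore $(3G+29)d^2$, whose mean is at most $41d^2$.

Now consider any online policy. Let $h_j=1$ if it starts transmitting the $j$th late arrival of a given round, and $h_j=0$ otherwise. If $h_j=1$, site $j$ is unused, because every update that aligns to it arrived fewer than $d$ slots earlier. If $h_G=0$, site $G+1$ is unused. Remove the unused sites one at a time from the sequence of all sites. By (\ref{eq:super}), each removal adds at least $2d^2$, and removing site $G+1$ adds at least $8d^2$. Thus the aligned cost of the policy is at least the sum over the rounds of
\[
\Big[3G+27+2\sum_{j=1}^Gh_j+8(1-h_G)\Big]d^2.
\]
The arrivals up to the $j$th late one are the same for all $G\geq j$. Hence $h_j$ is independent of $G$ given $G\geq j$. The mean of the bracket is then
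\[
47-9\epsilon+\sum_{j=1}^m\Eb[h_j\mid G\geq j]\big(2\Pb[G\geq j]-8\Pb[G=j]\big).
\]
The terms with $j<m$ vanish, and the last term is at least $-6\epsilon$. If the policy is $c$-competitive, averaging over the arrivals gives
\[
\frac{(47-15\epsilon)\,nd^2}{(1+m/d)^2}\leq41\,c\,(1+m/d)^2nd^2+B.
\]
Letting $n\to\infty$ completes the proof.
\end{Proof}

\subsection{Numerical results}
Table~\ref{tab:ratios} evaluates (\ref{eq:cd}) and the guarantee of Theorem~\ref{thm:rand}. Both values of $k$ are needed: the maximum is attained with $k=1$ for the small values of $d$ shown, and with $k=2$ for $d=100$.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c}
\hline\hline
$d$ & maximizer $(k,L)$ & $c_d$ & $\hat c_d$\\
\hline
2 & $(1,8)$ & 1.1026 & 1.1000\\
3 & $(1,12)$ & 1.1328 & 1.1277\\
5 & $(1,21)$ & 1.1557 & 1.1481\\
10 & $(1,42)$ & 1.1722 & 1.1627\\
100 & $(2,429)$ & 1.1871 & 1.1751\\
$\infty$ & -- & 1.1889 & 1.1765\\
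\hline\hline
\end{tabular}
\caption{The optimal deterministic ratio and the PS guarantee.}\label{tab:ratios}
\end{table}

We can also test the thresholds $9,8,7,6$ that~\cite{WFY} computes for $d=10$ and Bernoulli parameter $0.07$. Let updates arrive in slots $0,\ldots,23$ of every period of $48$ slots. In steady state, the threshold policy delivers the arrivals in slots $0$ and $14$, whereas a schedule can deliver those in slots $0$, $11$ and $23$. Its competitive ratio is therefore at least
\[
\frac{f(14)+f(34)}{f(11)+f(12)+f(25)}=\frac{2312}{1850}>1.249,
\]
compared with $c_{10}<1.173$ for the myopic policy. In this example, tuning the policy to Bernoulli arrivals worsens its worst case.

For large $d$, Theorems~\ref{thm:rand} and~\ref{thm:lb} confine the optimal randomized ratio to between $47/41-o(1)\approx1.146$ and $20/17\approx1.176$. Its exact value remains open.

\begin{thebibliography}{99}
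\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.
\bibitem{WFY} B.~Wang, S.~Feng, and J.~Yang, ``To skip or to switch? Minimizing age of information under link capacity constraint,'' in \emph{Proc. IEEE SPAWC}, 2018, arXiv:1806.08698.
\bibitem{WFY2} B.~Wang, S.~Feng, and J.~Yang, ``When to preempt? Age of information minimization under link capacity constraint,'' arXiv:1812.05670, 2018.
\bibitem{NYS} E.~Najm, R.~D. Yates, and E.~Soljanin, ``Status updates through M/G/1/1 queues with HARQ,'' arXiv:1704.03937, 2017.
\bibitem{SU} A.~Soysal and S.~Ulukus, ``Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization,'' arXiv:1905.13743, 2019.
\bibitem{KA} V.~Kavitha and E.~Altman, ``Controlling packet drops to improve freshness of information,'' in \emph{Network Games, Control and Optimization}, Springer, 2021, pp.~60--77.
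\bibitem{Akar} N.~Akar, M.~Moltafet, S.~Ulukus, M.~Codreanu, and R.~D. Yates, ``Squeezing the most out of preemption for AoI minimization: Single-source case,'' arXiv:2607.19216, 2026.
\bibitem{LIU} A.~Li, Y.~\.Ince, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.
\bibitem{BSS} A.~M. Bedewy, Y.~Sun, and N.~B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~8, 2019.
\bibitem{SV} K.~Saurav and R.~Vaze, ``Minimizing age of information under arbitrary arrival model with arbitrary packet size,'' arXiv:2205.03399, 2022.
\bibitem{Woe} G.~J. Woeginger, ``On-line scheduling of jobs with fixed start and end times,'' \emph{Theoret. Comput. Sci.}, vol.~130, pp.~5--16, 1994.
\bibitem{FPZ} S.~P.~Y. Fung, C.~K. Poon, and F.~Zheng, ``Improved randomized online scheduling of intervals and jobs,'' arXiv:1204.2933, 2012.
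\bibitem{BE} A.~Borodin and R.~El-Yaniv, \emph{Online Computation and Competitive Analysis}. Cambridge University Press, 1998.
\bibitem{Yao} A.~C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in \emph{Proc. IEEE FOCS}, 1977, pp.~222--227.
\end{thebibliography}

\end{document}
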